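# How Many Devices Does Unbiased Gradient Coding Need? Deterministic Codes for the CEO Problem in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard convergence guarantees in federated learning require an unbiased gradient estimate, and existing compressors obtain one from private or shared randomness. In the CEO model of federated learning, however, the encoders are deterministic and only the minibatch noise is random. We ask whether this noise can make a code exactly unbiased. With Gaussian noise and one device, no finite rate suffices. With two or more devices, we prove that deterministic variable-length codes achieve the entire unbiased Berger–Tung region. If unbiasedness must hold for unknown noise variances, the threshold is three devices. We also make nearest-point rounding exactly unbiased at vanishing cost, with half the error of stochastic rounding. This extends to Student and logistic noise, whereas under Laplace noise no scalar code is unbiased for any number of devices. Finally, we give a necessary and sufficient condition for linear models of non-IID data.

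## I. Introduction

In federated learning (FL), a server trains a model from stochastic gradients that are computed and compressed on edge devices. The usual analysis of stochastic gradient descent (SGD) assumes that the server's estimate is unbiased [2]. Zhang, Tao and Wang [1] therefore added the constraint $\mathbb E[\hat X\mid X=x]=x$ to the quadratic Gaussian CEO problem [3], [4] and stated its rate region.

Known methods meet this constraint by using randomness. Stochastic rounding uses private coins [5], while random rotations [6] and random thresholds [7] use shared ones. Additive noise removes the bias of a uniform quantizer only if its characteristic function has suitable zeros [8], and Gaussian noise has none. For Gaussian noise and grid step $\Delta$, the recent work [9] compares three options:

- error about $\Delta^2/12$ with a small bias;
- error about $\Delta^2/6$ with private coins;
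- error $\Delta^2/12$ with shared dither.

The encoders in [1], however, have no coins. This raises a question that, to our knowledge, has not been studied: *can the minibatch noise alone make a deterministic code exactly unbiased?* For one device it cannot, because the only unbiased function of a Gaussian observation is the observation itself. With two devices, the difference of the observations is pure noise, but nobody observes it. We show that it can nevertheless replace the coins.

Our contributions are as follows.

- *Rate region results:* The deterministic unbiased region is empty for one device and is the full Berger–Tung region for two or more. For unknown noise variances, the same jump occurs between two and three devices.
- *Communication efficiency results:* We attain error $\Delta^2/12$ asymptotically, with no bias and no coins, for a broad class of noise laws. We prove that Laplace noise admits no unbiased scalar code, and we determine which non-IID Gaussian models admit an unbiased code.

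Our construction draws on two earlier ideas. The first is purification, the removal of randomization. It is exact for finitely many atomless laws [10] and approximate under conditional atomlessness [11]. We need exactness for a continuum of laws, which can fail, as the one-device case shows. The second is debiasing by a randomly truncated series [12], [13]. There the truncation uses independent coins. Here it uses digits of the data, so every term creates a new bias that later terms must cancel.

## II. Problem Formulation

### A. Gradient model

The global gradient is $X\sim\mathcal N(0,\sigma_X^2I_n)$. Device $k\in\mathcal K=\{1,\dots,K\}$ observes
$$Y_k=X+N_k,\qquad N_k\sim\mathcal N(0,\sigma_k^2I_n),\quad\sigma_k>0,$$
where $X,N_1,\dots,N_K$ are independent. This is the model of [1] for one gradient dimension. Our achievability results apply to several dimensions by coding each separately.

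Logarithms are binary, $|\cdot|$ is the Euclidean norm, and $\{y\}$ is the fractional part. We write $\lfloor y\rfloor_b=2^{-b}\lfloor2^by\rfloor$, applied coordinatewise.

### B. Deterministic unbiased codes

A *deterministic code* consists of measurable encoders $\phi_k(Y_k)$, each with values in a prefix-free set of binary strings, and a function $\hat X$ of the $K$ messages. It is *unbiased* if, for every $x$, the estimate $\hat X$ is integrable given $X=x$ and has mean $x$.

Fix $D>(\sum_k\sigma_k^{-2})^{-1}$. The region $\mathcal R_\star(D)$ consists of all $(R_1,\dots,R_K)$ such that, for every $\epsilon>0$, some unbiased deterministic code of some blocklength $n$ satisfies
$$\mathbb E\,\mathrm{len}\,\phi_k(Y_k)\le n(R_k+\epsilon)\ \ \text{for all }k,\qquad\mathbb E|\hat X-X|^2\le n(D+\epsilon).$$

Suppose now that all $\sigma_k$ equal $\sigma$. A code is *robustly unbiased* if it stays unbiased when the noise variance at each position $i\le n$ is changed, at all devices, to an arbitrary $s_i^2>0$. The corresponding region is $\mathcal R_{\rm rob}(D)$, with rate and distortion still measured at the nominal variance.

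**Remark 1.** The formulation in [1] uses finite message sets. The estimate is then bounded and cannot be unbiased, so the region as literally defined there is empty. This obstruction is noted for one-bit codes in [7]. Allowing variable length removes it and keeps the encoders deterministic.

## III. Rate Region Results

### A. Main results

Let $\mathcal R_N(D)$ be the Berger–Tung region stated in [1]. It consists of the tuples for which there are $r_k\ge0$ with $\sum_k(1-2^{-2r_k})/\sigma_k^2=1/D$ and, for all nonempty $\mathcal A\subseteq\mathcal K$,
$$\sum_{k\in\mathcal A}R_k\ge\sum_{k\in\mathcal A}r_k+\frac12\log\Big(\frac1{\sigma_X^2}+\frac1D\Big)-\frac12\log\Big(\frac1{\sigma_X^2}+\sum_{k\notin\mathcal A}\frac{1-2^{-2r_k}}{\sigma_k^2}\Big).\tag{1}$$

**Theorem 1.** *If $K=1$, then $\mathcal R_\star(D)=\emptyset$. If $K\ge2$, then $\mathcal R_\star(D)=\mathcal R_N(D)$, and the encoders can be chosen to read a finite expected number of binary digits of their inputs.*

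**Theorem 2.** *Let all $\sigma_k$ be equal. If $K\le2$, then $\mathcal R_{\rm rob}(D)=\emptyset$. If $K\ge3$, then $\mathcal R_{\rm rob}(D)=\mathcal R_N(D)$.*

**Remark 2.** Take $K=2$ and $D>\sigma_1^2$. Alone, device 1 cannot be unbiased at any rate. With a helper of rate zero, however noisy, it needs only
$$R_1=\frac12\log\frac{\sigma_X^2+D}{D-\sigma_1^2}.$$

*Proof of the converses.* We use completeness of full-rank exponential families [14]: a function of the natural statistic with mean zero for all parameters vanishes almost everywhere.

For $K=1$, completeness forces $\hat X=Y_1$. This is impossible because $\hat X$ takes countably many values.

For a robustly unbiased code with $K=2$, average $\hat X$ over the $2^n$ ways of exchanging $Y_{1,i}$ with $Y_{2,i}$. The average is unbiased and takes countably many values. It is a function of the complete statistic $(Y_{1,i}+Y_{2,i},\,Y_{1,i}^2+Y_{2,i}^2)_{i\le n}$. It must therefore equal $(Y_1+Y_2)/2$, a contradiction.

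For any unbiased code, $\hat X-X$ is uncorrelated with $X$. The standard rescaling [15] by $\sigma_X^2/(\sigma_X^2+D)$ thus gives distortion at most $D'+\epsilon$, where $1/D'=1/\sigma_X^2+1/D$. Concatenating many blocks and discarding atypically long messages gives a fixed-length code with arbitrarily small further loss. The classical CEO region at distortion $D'$ is exactly (1) [3], [4]. Hence $\mathcal R_{\rm rob}(D)\subseteq\mathcal R_\star(D)\subseteq\mathcal R_N(D)$. ∎

Achievability is proved in Appendix B. It rests on the following three lemmas, which are proved in Appendix A.

### B. Self-dithering models

Consider any model $(P_\theta)_{\theta\in\Theta}$ for $Y=(Y_1,\dots,Y_K)\in\mathbb R^d$. Let $Z_k$ be the first coordinate of $Y_k$. Write $g\equiv h$ if $\mathbb E_\theta g=\mathbb E_\theta h$ for all $\theta$. For a chosen subset $\Theta_0\subseteq\Theta$, put
$$\|g\|=\sup_{\theta\in\Theta_0}(\mathbb E_\theta|g|^2)^{1/2},\qquad|u|_L=\sup|u|+\mathrm{Lip}(u),\qquad e(z)=e^{2\pi iz}.$$

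The model is *self-dithering* if the following hold for some $A\ge1$ and some $c\in\mathbb R^K$ with no zero entry.

**(S1)** Every $P_\theta$ is at most a constant multiple of some $P_{\theta'}$ with $\theta'\in\Theta_0$. For $\theta\in\Theta_0$, the fractional part of each coordinate of $Y$ has density at most $A$.

**(S2)** For every bounded Lipschitz $u:\mathbb R^d\to\mathbb C$ and every $\omega\in\mathbb Z^K$ with $|c\cdot\omega|\ge1$, there is $v\equiv0$ such that
$$|v|_L\le A|u|_L|\omega|^A,\qquad\|u(Y)e(\omega\cdot Z)-v(Y)\|\le A|u|_L|c\cdot\omega|^{-1/A}.$$

Condition (S2) says that a rapidly oscillating statistic has exactly the same means as a small one. In the *periodic version*, $u$, $v$ and all functions of $y$ in Lemmas 2 and 3 are $\mathbb Z^d$-periodic.

**Lemma 1.** *The following models are self-dithering.*

*(a) $Y$ is Gaussian with a fixed nonsingular covariance, and $Y=Y^\circ+T\tilde c$. Here $\tilde c$ has entries $c_k\ne0$ at the coordinates $Z_k$ and zeros elsewhere. The variable $T$ is a nonzero linear function of $Y$ that is centered and independent of $Y^\circ$ for all $\theta$. We take $\Theta_0=\Theta$.*

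*(b) $K\ge3$, the $Y_{k,i}\sim\mathcal N(x_i,s_i^2)$ are independent, $\theta=(x,s)$, and $\Theta_0=\{\min_is_i\ge\sigma\}$.*

*(c) (Periodic version.) $K=2$, $Y_k=x+N_k$ is scalar, and $\Theta_0=\Theta=\mathbb R$. The noises are i.i.d. with characteristic function $\chi$, and $|\chi|$ is within constant factors of a positive log-concave function that vanishes at infinity.*

A *$b$-cube* is a half-open cube of the grid of step $2^{-b}$. Let $\mathcal C_b$ be the class of real functions that are bounded by $2^b$ and are $2^b$-Lipschitz on each $b$-cube. These classes increase with $b$.

**Lemma 2 (digits as coins).** *In a self-dithering model there are positive integers $C_1,C_2$ with the following property. Put $\Xi_k^{(b)}=\{2^{kC_1b}Z_k\}$. Let $F(y,\xi)$ be a real function on $\mathbb R^d\times[0,1)^K$ that is bounded by $2^b$, constant on $b$-cubes, and satisfies $\int F(y,\xi)\,d\xi=0$ for all $y$. Then $F(Y,\Xi^{(b)})\equiv h$ for some $h\in\mathcal C_{C_2b}$ with $\|h\|\le2^{-b}$.*

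Call a sequence $(g_t)$ *negligible* if, for some integer $C$ and all large $t$, we have $g_t\equiv g_t'$ with $g_t'\in\mathcal C_{Ct}$ and $\|g_t'\|\le2^{-t/C}$.

**Lemma 3 (exact correction).** *Let $(g_t)$ be negligible in a self-dithering model. There is $\delta>0$ such that, for all large $t$, there are finite binary strings $S_k=S_k(Y_k)$, called suffixes, and a function $\psi$ of $(S_1,\dots,S_K,\lfloor Y\rfloor)$ with*
$$\psi\equiv g_t,\qquad\|\psi\|\le2^{-\delta t},\qquad\sup_{\theta\in\Theta_0}\mathbb E_\theta\,\mathrm{len}\,S_k\le2^{-\delta t}.$$
*Moreover, $\psi=0$ whenever some suffix is empty. In case (a), each suffix can be computed from a finite expected number of digits.*

## IV. Communication Efficiency of Deterministic Aggregation

We now apply these tools to practical quantizers and to other gradient distributions. No prior on the gradient is needed in this section.

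### A. Nearest-point rounding

Let $Y_k=x+N_k$ be scalars with i.i.d. zero-mean noise, and let $\bar Y$ be their average. For $\Delta=2^{-t}$, let $Q(y)=\lfloor y\rfloor_t+\Delta/2$, a nearest point of the grid $\Delta(\mathbb Z+\frac12)$.

**Theorem 3.** *Suppose that either*

*(i) $K\ge2$ and the noise law is known and is as in Lemma 1(c), or*

*(ii) $K\ge3$ and the noise is $\mathcal N(0,s^2)$ with unknown $s\ge\sigma$.*

*There is $\delta>0$ such that, for all large $t$, some deterministic code has the following properties. Device $k$ sends $Q(Y_k)$ and a suffix of expected length $O(\Delta^\delta)$, and*
$$\mathbb E\hat X=x,\qquad\mathbb E(\hat X-\bar Y)^2=\frac{\Delta^2}{12K}\big(1+O(\Delta^\delta)\big),$$
*uniformly in the unknown parameters. For the noise in (i), a single device has no unbiased deterministic code with $\sup_x\mathbb E_x|\hat X-x|<\infty$.*

*Proof.* We have $y-Q(y)=\Delta w_t(y)$, where in the $L^2$ sense
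$$w_t(y)=\{2^ty\}-\tfrac12=\sum_{m\ne0}\frac i{2\pi m}e(m2^ty).$$
In case (i), apply Lemma 1(c) to devices $k$ and $k+1$ modulo $K$. In case (ii), apply Lemma 1(b).

By (S1) and Parseval's identity, the terms with $|m|>2^t$ have total norm $O(2^{-t/2})$. Apply (S2) with $u=1$ to each other term and take real parts. This gives $v\equiv0$ with $|v|_L\le2^{O(t)}$ and
$$\|w_t(Y_k)-v\|=O(2^{-t/2}+t2^{-t/A}).$$
Thus $w_t(Y_k)$ is negligible, and Lemma 3 gives $\psi_k\equiv w_t(Y_k)$. The estimate
$$\hat X=\frac1K\sum_k\big(Q(Y_k)+\Delta\psi_k\big)$$
is unbiased. Since $\chi$ decays exponentially, the independent variables $\{2^tY_k\}$ have densities $1+O(\Delta)$. Together with $\|\psi_k\|\le\Delta^\delta$, this gives the error formula.

For one device, put $g(y)=\hat X(y)-y$. The noise has a continuous density, so the assumed bound makes $g$ uniformly locally integrable. For continuous, compactly supported $\varphi$, the function $g*\varphi$ is then bounded and satisfies $\mathbb E(g*\varphi)(x+N_1)=0$ for all $x$. Since $\chi$ has no zeros, Wiener's Tauberian theorem gives $g*\varphi=0$. Hence $\hat X(y)=y$ almost everywhere, which is impossible. ∎

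**Remark 3.** Independent stochastic rounding on the same grid has error asymptotic to $\Delta^2/(6K)$, twice as large. Case (i) includes Gaussian, logistic and Student noise (more than one degree of freedom), symmetric stable noise of index above one, and finite Gaussian scale mixtures.

For Gaussian noise, completeness makes $\hat X-\bar Y$ uncorrelated with $\bar Y$. Coding $P$ coordinates separately then gives an unbiased gradient with variance $P(s^2+(1+o(1))\Delta^2/12)/K$ at every iterate, as the SGD guarantee of [2] requires.

### B. Laplace noise

Some condition on the noise law is necessary.

**Theorem 4.** *For i.i.d. Laplace noise and any $K$, no deterministic code of blocklength one is unbiased.*

*Proof.* Normalize the noise density to $\frac12e^{-|u|}$, and suppose $\Psi(y)$ is an unbiased estimate. There is a set $E\subset\mathbb R$ of positive measure on which all $K$ encoders are constant. Fix $y^*\in E$. The law of $Y_k$ is the sum of the three signed measures
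$$\nu_x^0=\delta_{y^*},\qquad\nu_x^{\pm1}=\tfrac12e^{\pm(x-y)}\mathbf 1\{\pm(y-x)>0\}\,dy-\tfrac12\delta_{y^*}.$$
For $|j|\le K$, define
$$H_j(x)=\sum_{s_1+\dots+s_K=j}\int\Psi\,d(\nu_x^{s_1}\otimes\dots\otimes\nu_x^{s_K}),$$
where $s_k\in\{-1,0,1\}$. These integrals converge, because $\Psi$ is integrable and does not change when a coordinate moves within $E$. Unbiasedness gives $\sum_jH_j(x)=x$.

Locally in $x$, each $H_j$ is a finite sum of terms
$$e^{lx}\int h(y)\,\mathbf 1\Big\{\max_{k\in\mathcal A}y_k<x<\min_{k\in\mathcal B}y_k\Big\}\,dy$$
with $h$ integrable. By Fubini's theorem, these terms are absolutely continuous and obey the Leibniz rule almost everywhere.

The derivative of $\nu_x^{\pm1}$ is $\pm\nu_x^{\pm1}$ with $\delta_{y^*}$ replaced by $\delta_x$. For $x\in E$, this replacement does not affect integrals of $\Psi$. Therefore $H_j'=jH_j$ almost everywhere on $E$.

An absolutely continuous function that is constant on a set has derivative zero almost everywhere on that set. Repeated differentiation thus gives, almost everywhere on $E$,
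$$\sum_jjH_j=1,\qquad\sum_jj^mH_j=0\quad(m\ge2).$$
By Vandermonde's determinant, the second family of equations forces $H_j=0$ for all $j\ne0$. This contradicts the first equation. ∎

### C. Non-IID data

Let $Y_k=M_k\theta+N_k$, where the matrices $M_k$ are known, $\theta\in\mathbb R^q$ is unknown, and the $N_k$ are independent standard Gaussian vectors. Call device $k$ *overlapping* if there is a relation $\sum_jM_j^\top c_j=0$ with $c_k\ne0$.

**Theorem 5.** *The quantity $\ell^\top\theta$ has an unbiased deterministic code if and only if $\ell$ lies in the sum of the row spaces of the overlapping devices. In that case, the variance can be made arbitrarily close to that of the best uncompressed unbiased estimator, with finite expected lengths for every $\theta$.*

*Proof.* Suppose $\ell\ne0$ lies in that sum. Any two representations $\ell=\sum_kM_k^\top v_k$ differ by a relation. Hence the minimum-variance unbiased estimator, which has the form $\sum_kv_k^\top Y_k$, uses only overlapping devices. Discard the others.

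A generic relation has $c_k\ne0$ for every remaining $k$. Rotate each $Y_k$ so that $c_k$ lies along its first axis. Lemma 1(a) then applies with $T=\sum_kc_k^\top Y_k/\sum_k|c_k|^2$. Let device $k$ send $\lfloor Y_k\rfloor_t$. The remainder $\sum_kv_k^\top(Y_k-\lfloor Y_k\rfloor_t)$ is negligible, and Lemma 3 supplies its correction.

Conversely, let $\mathcal B$ be the set of non-overlapping devices, and put $V=\bigcap_{k\notin\mathcal B}\ker M_k$. The map $\theta\mapsto M_{\mathcal B}\theta$ is surjective on $V$. Otherwise some $c_{\mathcal B}\ne0$ would satisfy $M_{\mathcal B}^\top c_{\mathcal B}\in V^\perp$, giving a relation that involves $\mathcal B$.

For $\theta\in V$, the observations outside $\mathcal B$ have a fixed law. Averaging an unbiased estimate over them gives a countably valued $h(Y_{\mathcal B})$ with mean $\ell^\top\theta$. Thus $\ell^\top\theta=v^\top M_{\mathcal B}\theta$ on $V$ for some $v$. Completeness gives $h(y)=v^\top y$ almost everywhere, so $v=0$. Hence $\ell\in V^\perp$, which is the stated condition. ∎

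**Remark 4.** Let the target be the average of the devices' mean gradients.

- If these means are unrestricted, no number of devices suffices.
- If the devices form known clusters with one free mean per cluster, a code exists exactly when no cluster is a singleton.
- If $K\ge2$ and the means agree in just one known coordinate, the whole gradient can be coded without bias.

## V. Conclusion

Minibatch noise can replace all encoder randomness in the unbiased Gaussian CEO problem at no cost in rate. This takes two devices when the noise variance is known and three when it is not.

These are existence results, and we have not bounded the complexity of decoding. Outside Gaussian models with known covariance, our encoders inspect infinitely many input digits, although their messages are finite. A full classification of noise laws remains open, as does Laplace noise at larger blocklengths.

## Appendix A: Proofs of the Lemmas

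Constants $C$ depend only on the model, including its dimension.

### Proof of Lemma 1

Condition (S1) is immediate in (a). In (b), dominate $P_{x,s}$ by a multiple of the law with standard deviations $\max(s_i,\sigma)$. In (c), $\chi$ decays exponentially, so the noise modulo one has a bounded density. To check (S2), put $h=u(Y)e(\omega\cdot Z)$, so that $|h|_L\le C|u|_L|\omega|$.

*(a)* Let $\Pi h(y)=\mathbb E\,h(y^\circ+T\tilde c)$. This is the conditional expectation given $Y^\circ$ under every $P_\theta$. Take $v=h-\Pi h$. Then $v\equiv0$ and $|v|_L\le C|h|_L$. One integration by parts against the density of $T$ gives $|\Pi h|\le C|u|_L/|c\cdot\omega|$.

*(b)* Choose orthonormal $c,c'\in\mathbb R^K$ orthogonal to $(1,\dots,1)$, with no zero entry in $c$. Let $\Pi$ average over rotations of $Z$ in their plane. These rotations are isometries that preserve every $P_\theta$. So $v=h-\Pi h$ satisfies $v\equiv0$ and $|v|_L\le2|h|_L$.

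Let $\rho$ and $\lambda\ge|c\cdot\omega|$ be the lengths of the projections of $Z$ and $\omega$ on the plane. Then
$$|\Pi h|=\Big|\frac1{2\pi}\int_0^{2\pi}u_\varphi\,e(\rho\lambda\cos\varphi)\,d\varphi\Big|,$$
where $|u_\varphi|\le|u|_L$ and $|\partial_\varphi u_\varphi|\le\rho|u|_L$. Bound the integrand trivially where $|\sin\varphi|<\lambda^{-1/2}$, and integrate by parts elsewhere. This gives
$$|\Pi h|\le C|u|_L\lambda^{-1/2}(1+\rho^{-1}).$$
Also $|\Pi h|\le|u|_L$, and $\mathbb E_\theta\rho^{-1}\le C$ on $\Theta_0$. Multiplying the two bounds on $|\Pi h|$ and taking expectations gives $\|\Pi h\|\le C|u|_L\lambda^{-1/4}$.

*(c)* Take $c=(1,-1)$ and $a_m=\chi(2\pi m)$. For $j\in\mathbb Z^2$,
$$\mathbb E_x\,e(j\cdot Y)=a_{j_1}a_{j_2}\,e((j_1+j_2)x).$$
Let $I_j$ be the set of $|j_1-j_2|+1$ integer points on the segment from $(j_1,j_2)$ to $(j_2,j_1)$. Then
$$e(j\cdot y)\equiv f_j(y):=\frac1{|I_j|}\sum_{m\in I_j}\frac{a_{j_1}a_{j_2}}{a_{m_1}a_{m_2}}\,e(m\cdot y).$$
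The ratios are bounded, by log-concavity. Hence $|f_j|_L\le C(1+|j|)$, and Parseval's identity gives $\|f_j\|\le C|I_j|^{-1/2}$.

Let $\lambda=|\omega_1-\omega_2|$, and use the Fourier coefficients of $u$ to define
$$v=\sum_{|l|_\infty\le\lambda^{1/8}}\hat u(l)\big(e((\omega+l)\cdot y)-f_{\omega+l}\big).$$
Then $v\equiv0$ and $|v|_L\le C|u|_L|\omega|^2$. The omitted Fourier tail of $u$ has norm at most $C|u|_L\lambda^{-1/8}$. The sum has $O(\lambda^{1/4})$ terms, each with $|I_{\omega+l}|\ge\lambda/C$. Therefore $\|h-v\|\le C|u|_L\lambda^{-1/8}$. ∎

### Proof of Lemma 2

Let $\kappa$ be the Fejér kernel of order $M$, restricted to $[-\frac12,\frac12]$. It is a probability density with total variation at most $CM^2$. Its mass outside $[-M^{-1/2},M^{-1/2}]$ is at most $M^{-1/2}$.

Extend $F$ periodically in $\xi$ and convolve it with $\kappa$ in every variable. Since $\int F\,d\xi=0$, the result has the form
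$$\tilde F(y,\xi)=\sum_{0<|m|_\infty<M}F_m(y)\,e(m\cdot\xi),\qquad|F_m|_L\le C2^bM^2.$$

Write $\Xi=\Xi^{(b)}$. By (S1), every coordinate of $(Y,\Xi)$ has density at most $A$ modulo one. So the probability that some coordinate lies within $M^{-1/2}$ of $2^{-b}\mathbb Z$ is at most $C2^bM^{-1/2}$. Outside this event, $|F-\tilde F|\le C2^bM^{-1/2}$. We can therefore choose $M=2^{O(b)}$, independently of $C_1$, so that
$$\|(F-\tilde F)(Y,\Xi)\|\le2^{-b-1}.$$

Now $e(m\cdot\Xi)=e(\omega\cdot Z)$ with $\omega_k=m_k2^{kC_1b}$. For large $C_1$, the last nonzero entry of $m$ dominates $c\cdot\omega$, so
$$|c\cdot\omega|\ge\tfrac12\,2^{C_1b}\min_k|c_k|.$$
Apply (S2) to each term and add the results. This gives $v\equiv0$ with
$$\|\tilde F(Y,\Xi)-v\|\le C2^bM^{K+2}2^{-C_1b/A}\le2^{-b-1},$$
once $C_1$ is large enough. With $C_1$ fixed, $|v|_L\le2^{O(b)}$.

The function $F(y,\Xi(y))$ is constant on $(KC_1+1)b$-cubes. Thus $h=F(Y,\Xi)-\operatorname{Re}v$ has the required properties. ∎

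### Proof of Lemma 3

Let $\Lambda\ge\max(8,K+1)$ be a sufficiently large integer depending only on the model. By negligibility, $g_t\equiv h_0$ with $h_0\in\mathcal C_{b_0}$ and $\|h_0\|\le2^{-\gamma b_0}$. Here $b_0$ is a fixed multiple of $t$, and $\gamma\in(0,1/\Lambda]$ does not depend on $t$. Put
$$b_j=\Lambda^jb_0,\qquad p_j=2^{-\lfloor\gamma b_j/(2K)\rfloor}.$$

*Encoders.* Device $k$ *raises flag $j$* if $\Xi_k^{(3b_j)}<p_j$. On $\Theta_0$, this has probability at most $Ap_j$. For each raised flag, its suffix lists $j$ and the first $3b_j$ fractional digits of every coordinate of $Y_k$.

By Borel–Cantelli and (S1), only finitely many flags are raised, almost surely under every $P_\theta$. On the exceptional set, let the suffix be empty. The expected length on $\Theta_0$ is at most $C\sum_jp_jb_j$, which is exponentially small in $t$.

*Decoder.* Let $B_j$ be the event that all devices raise flag $j$. Suppose inductively that
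$$h_j\in\mathcal C_{b_j},\qquad\|h_j\|\le2^{-\gamma b_j}.\tag{2}$$
Define
$$\tilde h_j(y)=h_j(\lfloor y\rfloor_{3b_j}),\qquad\psi_j=p_j^{-K}\mathbf 1_{B_j}\tilde h_j.$$
The suffixes and $\lfloor Y\rfloor$ determine $\psi_j$. We have $|h_j-\tilde h_j|\le\sqrt d\,2^{-2b_j}$, and therefore $\|\psi_j\|\le2\cdot2^{-\gamma b_j/2}$ for large $t$.

Apply Lemma 2 at level $3b_j$ to
$$F(y,\xi)=\tilde h_j(y)\big(1-p_j^{-K}\mathbf 1\{\xi\in[0,p_j)^K\}\big).$$
Adding $h_j-\tilde h_j$ to the resulting function gives
$$h_j-\psi_j\equiv h_j',\qquad h_j'\in\mathcal C_{4C_2b_j},\qquad\|h_j'\|\le C2^{-2b_j}.$$
Since $\gamma b_{j+1}\le b_j$, the function $h_{j+1}=h_j'$ satisfies (2).

Consequently, $g_t\equiv\psi_0+\dots+\psi_j+h_{j+1}$ for every $j$. The sum $\sum_j\|\psi_j\|$ is exponentially small in $t$, and $\|h_j\|\to0$. By (S1), we may pass to the limit under each $P_\theta$. Hence $\psi=\sum_j\psi_j$ satisfies $\psi\equiv g_t$.

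*Reading finitely many digits in case (a).* Let $\Pi$ be the conditional expectation given $Y^\circ$. Put $E_j=B_0\cap\dots\cap B_j$ and $\pi_j=\Pi\mathbf 1_{E_j}$. We modify the recursion by setting
$$h_{j+1}=\mathbf 1_{E_j}\,\Pi h_j'/\pi_j.$$
Then $\Pi h_{j+1}=\Pi h_j'$, so $h_{j+1}\equiv h_j'$. It remains to check (2).

Given $Y^\circ$, flag $i$ of device $k$ confines $T$ to a periodic set. Its period is $2^{-3kC_1b_i}/|c_k|$, and it has one interval of relative length $p_i$ per period. Order these conditions lexicographically by $(i,k)$. For large $t$, each period is at most a quarter of the length of the intervals of the preceding condition.

Starting from $T\in[0,1]$, each condition therefore retains, in complete intervals, at least a fraction $p_i/2$ of the remaining length. Hence
$$\pi_j\ge C^{-1}\prod_{i\le j}(p_i/2)^K\ge C^{-1}2^{-2\gamma b_j}\ge2^{-b_j/2}.$$
Since $\Pi$ is a contraction, $\|h_{j+1}\|\le C2^{-3b_j/2}\le2^{-\gamma b_{j+1}}$.

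Next, $\Pi$ maps $\mathcal C_\beta$ into $\mathcal C_{3\beta}$ for large $\beta$. Indeed, moving $y$ by $\eta$ within a $\beta$-cube moves $y^\circ+T\tilde c$ by at most $C\eta$. It changes the cube containing that point with probability at most $C2^\beta\eta$.

It follows that $\Pi h_j'$, $\pi_j$ and $h_{j+1}$ belong to $\mathcal C_{Cb_j}$, with $C$ independent of $\Lambda$ and $\gamma$. Taking $\Lambda\ge C$ proves (2).

Finally, $E_j$ is a union of $b_{j+1}$-cubes, so $\psi_{j+1}$ now vanishes outside $E_j$. Each device may thus stop at its first unraised flag. The expected number of fractional digits it reads is at most $C(b_0+\sum_jp_jb_{j+1})<\infty$. ∎

## Appendix B: Achievability in Theorems 1 and 2

For Theorem 1, choose $c$ with no zero entry and $\sum_kc_k/\sigma_k^2=0$, which is possible when $K\ge2$. Lemma 1(a) applies with $\theta=x$ and
$$T=\frac{\sum_kc_kZ_k/\sigma_k^2}{\sum_kc_k^2/\sigma_k^2}.$$
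For Theorem 2, use Lemma 1(b). The rest of the proof is the same in both cases.

We first build a nearly unbiased code with finitely many private coins, and then remove the bias and the coins. Let $b$ be a large power of two. Below, $o(1)$ refers to $b\to\infty$, with $n$ chosen sufficiently large for each $b$.

**Step 1: Test channels.** Fix a point of $\mathcal R_N(D)$ and its parameters $r_k$. Put
$$\alpha_k=D(1-2^{-2r_k})/\sigma_k^2,\qquad\bar Y=\sum_k\alpha_kY_k.$$
Then $\sum_k\alpha_k=1$, so $\bar Y$ is unbiased in both models. Devices with $r_k=0$ are omitted until Step 3.

For a single letter, let $U_k=Y_k+V_k$, where the $V_k$ are independent centered Gaussians of variance $\sigma_k^2/(2^{2r_k}-1)$. Then $\mathbb E(\sum_k\alpha_kU_k-X)^2=D$, and the right side of (1) equals $I(Y_{\mathcal A};U_{\mathcal A}\mid U_{\mathcal A^c})$.

Discretize by setting
$$[y]=\lfloor y\rfloor_b\,\mathbf 1\{-b\le y<b\},\qquad\tilde Y_k=[Y_k],\qquad\tilde U_k=[\tilde Y_k+V_k].$$
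The variables $\tilde Y_k$ and $\tilde U_k$ differ from $Y_k$ and $U_k$ by $O(2^{-b})$ in $L^2$. Moreover,
$$I(\tilde Y_{\mathcal A};\tilde U_{\mathcal A}\mid\tilde U_{\mathcal A^c})=I(\tilde Y;\tilde U)-I(\tilde Y_{\mathcal A^c};\tilde U_{\mathcal A^c}).$$
The first term on the right is at most $I(Y;U)+o(1)$, by data processing and the Gaussian maximum entropy bound. The second is at least $I(Y_{\mathcal A^c};U_{\mathcal A^c})-o(1)$, by lower semicontinuity. So rates $R_k+o(1)$ strictly satisfy the discrete Berger–Tung inequalities.

**Step 2: A code with small bias.** We use the Berger–Tung random coding theorem [16], [17]. At these rates, take independent i.i.d. codebooks with random binning, and let each encoder select its first jointly typical codeword $W_k$. For any sufficiently small typicality slack, with probability tending to one, $(\tilde Y_k,W_k)_k$ is jointly typical and the decoder recovers every $W_k$.

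Give each device $m=b^24^b$ independent codebooks. It picks one using private coins and sends its index as well. Let $\hat X_0=\sum_k\alpha_k\hat W_k$, where $\hat W_k$ are the decoded words. Let $\mu(\tilde Y)$ be the average of $\hat X_0$ over all index choices. Averaged over the codebooks,
$$\mathbb E|\hat X_0-X|^2\le n(D+o(1)),\qquad\mathbb E|\mu-\bar Y|^2=O(n4^{-b}).\tag{3}$$

The first bound follows from joint typicality. Indeed, $X-\mathbb E[X\mid Y]$ is independent of $Y$, and $\mathbb E[X\mid Y]$ is within $O(2^{-b})$ per letter, in $L^2$, of a linear function of $\tilde Y$.

For the second bound, condition on $\tilde Y_k$. The $m$ candidate words are i.i.d., so their average has total variance at most $nb^2/m=n4^{-b}$. By permutation symmetry, their mean is constant on positions where $\tilde Y_k$ has the same letter. Typicality then makes this mean arbitrarily close, in mean square per letter, to the single-letter regression $\mathbb E[\tilde U_k\mid\tilde Y_k]$. That regression is within $O(2^{-b})$ of $Y_k$ in $L^2$. Decoding errors contribute an arbitrarily small amount per letter, since all codewords are bounded. This proves (3).

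By Markov's inequality, a fraction $1-O(2^{-b})$ of the codebook collections satisfy $\mathbb E|\mu-\bar Y|^2\le n2^{-b}$. Among these, fix one with distortion at most $n(D+o(1))$.

**Step 3: A rare refinement.** Every device also sends its overflow $O_k=\lfloor Y_k\rfloor_b-\tilde Y_k$, at rate $o(1)$.

Fix an integer $J$. Device $k$ draws $\zeta_k$ uniformly from $2^{-b-J}\{0,\dots,2^J-1\}$ and forms
$$\Gamma_k=\lfloor Y_k+\zeta_k\mathbf 1\rfloor_b-\lfloor Y_k\rfloor_b\in\{0,2^{-b}\}^n.$$
Given $Y_k$, its mean is $\lfloor Y_k\rfloor_{b+J}-\lfloor Y_k\rfloor_b$. Independently, with probability $p=b^{-2}$, the device sends $(\tilde Y_k,\Gamma_k)$. This costs rate $O(pb)=o(1)$.

All coins of device $k$ can be taken from finitely many digits of a uniform $\xi_k\in[0,1)$. Define
$$F(Y,\xi)=\hat X_0+p^{-K}\mathbf 1\{\text{all devices send}\}\Big(\sum_k\alpha_k(\tilde Y_k+\Gamma_k)-\mu\Big).$$
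This function is bounded and is constant on sufficiently fine dyadic cubes. Its second term has mean square $O(nb^{2K}2^{-b})$, uniformly in $J$. Hence the estimate
$$\hat X_1(Y,\xi)=\sum_k\alpha_kO_k+F(Y,\xi)$$
has distortion at most $n(D+o(1))$ at rates $R_k+o(1)$, and
$$\int\hat X_1(Y,\xi)\,d\xi=\sum_k\alpha_k\lfloor Y_k\rfloor_{b+J}.$$

**Step 4: Removing the bias and the coins.** Keep $b$ and $n$ fixed. Each coordinate of $\bar Y-\sum_k\alpha_k\lfloor Y_k\rfloor_{b+J}$ is negligible as a sequence in $J$. Lemma 3 gives an equivalent correction $\psi$. Fix $J$ so large that its norm and expected suffix lengths are as small as desired.

Now replace $\xi$ by $\Xi^{(t)}$, which makes every encoder deterministic. Since $Z$ has a density, the Riemann–Lebesgue lemma and Weyl's criterion give
$$\mathbb E\big[f(X,Y)\mathbf 1\{\Xi^{(t)}\in B\}\big]\longrightarrow\mathbb E f(X,Y)\cdot\mathrm{vol}(B)\qquad(t\to\infty)$$
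for every integrable $f$ and every box $B\subseteq[0,1)^K$. The expected lengths and the distortion are finite sums of such terms. They therefore converge to their values in Step 3.

By Lemma 2, each coordinate of $\int F(Y,\xi)\,d\xi-F(Y,\Xi^{(t)})$ is negligible in $t$. Lemma 3 gives an equivalent correction $\psi'$. The final estimate satisfies
$$\hat X=\hat X_1(Y,\Xi^{(t)})+\psi+\psi'\equiv\bar Y,$$
so it is exactly unbiased for every parameter of the model.

Each device uses one bit to say whether any of its suffixes is nonempty. Only in that case does it send the suffixes and $\lfloor Y_k\rfloor$. By Lemma 3 and the Cauchy–Schwarz inequality, the expected cost beyond this bit is arbitrarily small for large $J$ and $t$, as is the added distortion. In case (a), every part of the encoder reads a finite expected number of digits. Letting $b\to\infty$ completes the proof. ∎

## References

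[1] N. Zhang, M. Tao and J. Wang, "Sum-rate-distortion function for indirect multiterminal source coding in federated learning," arXiv:2101.08696.

[2] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, 2015, Theorem 6.3.

[3] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

[4] V. Prabhakaran, D. Tse and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," *ISIT*, 2004.

[5] D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," *NeurIPS*, 2017.

[6] S. Vargaftik et al., "EDEN: Communication-efficient and robust distributed mean estimation for federated learning," *ICML*, 2022.

[7] T. Jiang, M. Gao and S. Cai, "Exact minimax one-bit unbiased compression: Heavy-tail necessity and finite-randomness approximation," arXiv:2609.27860.

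[8] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, 1993.

[9] "Rounding suffices: Gaussian noise discretization and sampling for private federated learning," arXiv:2612.45655.

[10] A. Dvoretzky, A. Wald and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, 1951.

[11] R. J. Aumann, Y. Katznelson, R. Radner, R. W. Rosenthal and B. Weiss, "Approximate purification of mixed strategies," *Math. Oper. Res.*, 1983.

[12] D. McLeish, "A general method for debiasing a Monte Carlo estimator," *Monte Carlo Methods Appl.*, 2011.

[13] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[14] E. L. Lehmann and G. Casella, *Theory of Point Estimation*, 2nd ed., Springer, 1998.

[15] J. M. Cioffi, G. P. Dudevoir, M. V. Eyuboglu and G. D. Forney, "MMSE decision-feedback equalizers and coding, Part I," *IEEE Trans. Commun.*, 1995.

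[16] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978.

[17] T. S. Han and K. Kobayashi, "A unified achievable rate region for a general class of multiterminal source coding systems," *IEEE Trans. Inf. Theory*, 1980.
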